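\documentclass[12pt]{article}

\usepackage{fullpage,times,url}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\size}{\operatorname{size}}

\title{The Communication Complexity of Solving $Ax=b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties each hold half the rows of an $n\times n$ matrix $A$ with condition number $\kappa$, and wish to solve $Ax=b$ to relative error $\varepsilon$. We prove that $\Theta(n\kappa\log(1/\varepsilon))$ bits of communication are necessary and sufficient, once $n$ exceeds a fixed polynomial in $\kappa\log(1/\varepsilon)$. Moreover, $\Omega(\kappa\log(1/\varepsilon))$ rounds are needed even with a budget of $n^2/\mathrm{poly}(\kappa\log(1/\varepsilon))$ bits. The lower bounds hold for arbitrary randomized protocols. Thus, the Krylov convergence rate, recently shown to be optimal given matrix-vector products, remains optimal when each party can read its entries and compute anything it likes from them. We also obtain an $\Omega(n\sqrt{\kappa}\log(1/\varepsilon))$ bit lower bound for distributed strongly convex optimization, with no structural assumption on the algorithm, and an $\Omega(\kappa\log(1/\varepsilon))$ pass lower bound for streaming solvers.
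\end{abstract}

\section{Introduction}

A basic task in numerical linear algebra and optimization is to find a vector $x$ such that
\begin{equation}\label{eq:goal}
\norm{Ax-b}\le\varepsilon\norm{b}~,
\end{equation}
where $A$ is an $n\times n$ matrix with condition number $\kappa$. Krylov methods achieve this with $O(\kappa\log(1/\varepsilon))$ matrix-vector products. Their optimality among deterministic algorithms is classical \citep{NY83}. For randomized algorithms it was recently established by Derezi\'nski, Epperly and Meyer \citep{DEM26}, following earlier work in \citep{BHSW20}. Shamir \citep{Sha26} then gave a short proof, which also shows that the bound withstands a stronger oracle: it does not help to know the eigenvalues, nor to see each query in the eigenbasis.

This raises the question of how much access to $A$ can be granted before the bound breaks. The results above all treat $A$ as a black box, so they leave open whether an algorithm that can inspect the entries has a better option than iterating. Communication complexity is a natural setting for this question. Each of two parties sees half of $A$ and has unlimited computational power, and we count only what they send to each other. This is also the cost that matters when $A$ is spread over several machines, or is read in passes from external storage.

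The study of this setting goes back to Tsitsiklis and Luo \citep{TL87}, who proved a lower bound of order $n\log(1/\varepsilon)$ bits for convex optimization. Korhonen and Alistarh \citep{KA21} proved a bound of this type for quadratics on many machines, and \citep{VWW20,GLP24} gave bounds for linear systems and regression in terms of the dimension and the bit length of the entries. None of these lower bounds grows polynomially with $\kappa$. Lower bounds with the Krylov dependence on $\kappa$ were proved by Arjevani and Shamir \citep{AS15}, and later for networks \citep{SBB17} and compressed messages \citep{HHY23}. However, they assume that each machine forms its vectors by prescribed operations, such as taking linear combinations of gradients. One reason this assumption is hard to remove is that an approximate solution can be described and verified with $O(n\log(\kappa/\varepsilon))$ bits. A better lower bound must therefore explain why this short description cannot be \emph{found} quickly.

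In this paper we remove the assumption, and determine the communication complexity of \eqref{eq:goal} up to a constant factor, in polynomially large dimension. The proof is self-contained except for concentration of measure on the rotation group and basic properties of relative entropy. As in \citep{Sha26}, it relies on a random rotation remaining random outside the subspace on which it is known. A single arbitrary message can destroy this property. We show that a sufficient form of it can be restored by revealing a small subspace, and that the revealed subspace approaches the solution at most a constant factor faster than a Krylov subspace does.

Several ingredients have precedents. Revealing part of an input to make the rest look random is the basis of query-to-communication lifting \citep{RM99,GPW17}, and appears in Gaussian space in \citep{GSTW23}. Our conditioning on a path that alternates between the parties comes from pointer chasing \citep{NW93}. Matrices of the form $I-\theta M$ with $M$ unitary serve as hard instances in \citep{HHL09}. Finally, our upper bound is a variant of known compressed gradient methods \citep{AGL17,MGTR19,LKQR20}, which we include to show that the lower bound is tight.

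\section{Setup and Main Result}

Alice holds the first $\lfloor n/2\rfloor$ rows of $A\in\reals^{n\times n}$, Bob holds the remaining rows, and both know $b$. The singular values of $A$ are promised to lie in $[1,\kappa]$. The parties exchange bits, each of which is an arbitrary measurable function of the sender's input, the public history, and random coins. The public history (which includes $b$ and any shared coins) determines who speaks next, and at the end it determines the output $\hat x$. We say that a protocol is an \emph{$\varepsilon$-solver} if for every such $A$ and every $b$, its output satisfies \eqref{eq:goal} with probability at least $2/3$.

For the lower bound, we also give the parties the usual matrix-vector oracle. At any time they may submit a vector $q$ determined by the public history, and the exact values $(Aq,A^\top q)$ become public. A \emph{message} is a maximal run of bits sent by one party, and the number of \emph{rounds} is the number of messages. We define the \emph{cost} of a protocol as the worst-case value of
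\[
(\text{number of oracle calls})~+\sum_{\text{messages}}\min\left\{1~,~\frac{\text{length of the message}}{n}\right\}~.
\]
So, a bit costs at most $1/n$, and a message of any length costs at most $1$. All logarithms are natural.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $0<\varepsilon\le1/2$, let $L:=\kappa\log(1/\varepsilon)$, and suppose that $n\ge L^{15}$. Then every $\varepsilon$-solver that sends at most $n^2/L^{14}$ bits has cost at least $cL$. In particular, for $\varepsilon$-solvers that make no oracle calls:
\begin{enumerate}
\item Every solver sends at least $c\,n\,\kappa\log(1/\varepsilon)$ bits, however many rounds it uses.
\item Every solver that sends at most $n^2/L^{14}$ bits uses at least $c\,\kappa\log(1/\varepsilon)$ rounds.
\end{enumerate}
\end{theorem}

The first item needs no restriction on the number of bits, since $n^2/L^{14}\ge nL$. The other extreme, where no bits are sent, is the matrix-vector lower bound of \citep{DEM26,Sha26}. Both items are matched by a single protocol:

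\begin{theorem}\label{thm:upper}
For $\kappa\ge2$, $0<\varepsilon\le1/2$ and $n\ge\log(\kappa/\varepsilon)$, there is an $\varepsilon$-solver with no oracle calls that sends $O(n\kappa\log(1/\varepsilon))$ bits in $O(\kappa\log(1/\varepsilon))$ rounds.
\end{theorem}

Some condition on $n$ is necessary in \thmref{thm:main}, because Alice can send all her rows to sufficient accuracy with $O(n^2\log(\kappa/\varepsilon))$ bits. We have not optimized the exponents $14$ and $15$, and our proof does not reach dimensions close to $L$. Also, requiring a public output is only a convenience. If Alice alone knows $\hat x$, she can announce a $2\varepsilon$-accurate solution with one more message of $O(n\log(\kappa/\varepsilon))$ bits.

\textbf{Distributed strongly convex optimization.} Let $A_1,A_2$ be the two blocks of rows, let $b_1,b_2$ be the corresponding parts of $b$, and define
\[
f=f_1+f_2~,\qquad f_i(x)=\frac12\norm{A_ix-b_i}^2~.
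\]
Each party knows one summand in full. The Hessian of $f$ has condition number at most $K:=\kappa^2$, and the requirement $f(\hat x)-\min f\le\delta\,(f(0)-\min f)$ is \eqref{eq:goal} with $\varepsilon=\sqrt\delta$. Therefore, in the dimensions covered by \thmref{thm:main}, minimizing a sum of two convex quadratics takes
\[
\Omega\!\left(n\sqrt{K}\log(1/\delta)\right)~\text{bits},
\]
as well as $\Omega(\sqrt K\log(1/\delta))$ rounds within the stated budget. The latter is the round bound of \citep{AS15} for unrelated local functions, now for all algorithms.

\textbf{Streaming.} An algorithm that makes $p$ passes over the rows of $A$ with $S$ bits of memory yields a protocol with $2p$ messages of $S$ bits each. Hence $p=\Omega(\kappa\log(1/\varepsilon))$ whenever $S\le n^2/L^{15}$.

\section{Proof of \thmref{thm:main}}

Steps 1--4 treat the high-accuracy case $\varepsilon\le\kappa^{-2}$, and Step 5 reduces the general case to it. Until then, we let $N:=\lceil\kappa\log(1/\varepsilon)\rceil$ and $h:=\lfloor n/2\rfloor$, and assume that the protocol sends at most $B$ bits, where
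\begin{equation}\label{eq:regime}
N\ge2\kappa\log\kappa~,\qquad h\ge N^7~,\qquad B\le h^2/N^{13}~.
\end{equation}
We take $\kappa$ to be larger than a suitable constant throughout. We may assume $n=2h$, since for odd $n$ we can append a fixed $1\times1$ block, with a zero entry in $b$.

The hard instance consists of any fixed unit vector $b$, and the matrix
\[
A=I-\theta M~,\qquad M=\begin{pmatrix}0&U\\V&0\end{pmatrix}~,\qquad\theta=\frac{\kappa-1}{\kappa+1}~,
\]
where $U,V$ are independent and uniformly distributed on $SO(h)$. Alice's rows amount to $U$ and Bob's to $V$. Since $M$ is orthogonal, the singular values of $A/(1-\theta)$ lie in $[1,\kappa]$, and we ignore this known scaling. Let $\mathcal E_U$ and $\mathcal E_V$ be the two coordinate halves of $\reals^n$, named so that $M$ acts as $U:\mathcal E_U\to\mathcal E_V$ and $V:\mathcal E_V\to\mathcal E_U$.

The idea is as follows. For a vector $\phi$ on which $M$ is still unknown, the series $A^{-1}\phi=\sum_j\theta^jM^j\phi$ has about $\kappa$ significant terms, which are nearly orthogonal. We cut the conversation into epochs, and after each one we reveal $M$ on a slightly larger subspace. We show that in one epoch, this subspace captures only a constant number of terms' worth of the series. Taking $\phi$ to be the current residual, it follows that each epoch removes only an $O(1/\kappa)$ fraction of the squared distance to the solution.

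\subsection{Step 1: Standard Facts on Rotations and Relative Entropy}

Given $X_0\in SO(h)$ and a subspace $S$ of dimension at most $h/2$, the rotations that agree with $X_0$ on $S$ form an isometric copy of $SO(h-\dim S)$, in the Frobenius metric. Let $\nu$ be the uniform measure on this set. It is the conditional law of a uniformly random rotation given its restriction to $S$ (see \citep[Lemma~3]{Sha26}). We write $\Pi_Z$ for the orthogonal projection on a subspace $Z$.

\begin{lemma}\label{lem:conc}
There is a universal constant $\beta\in(0,1)$ such that for any $\nu$ as above:
\begin{enumerate}
\item If $y\perp S$ is a unit vector and $Z$ is a subspace, then $\E_{X\sim\nu}\norm{\Pi_ZXy}^2\le2\dim Z/h$. Moreover, if $\tau>0$ and $\dim Z\le\tau^2h/8$, then
\[
\nu\left(\norm{\Pi_ZXy}>\tau\right)\le\exp(-2\beta\tau^2h)~.
\]
\item If $f\ge0$ is $\lambda$-Lipschitz and $P$ is any probability measure, then
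\[
\E_Pf^2\le2\,\E_\nu f^2+\frac{\lambda^2}{\beta h}\left(\KL(P\|\nu)+1\right)~.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Concentration of measure on the rotation group \citep[Theorem~5.17]{Mec19} states that for a universal $\beta>0$, every $\lambda$-Lipschitz $f$ and every $t>0$,
\[
\nu\left(f\ge\E_\nu f+t\right)\le\exp(-8\beta ht^2/\lambda^2)~.
\]
For the first item, $Xy$ is uniform on the unit sphere of a subspace of dimension at least $h/2$, which gives the bound on the expectation. The function $X\mapsto\norm{\Pi_ZXy}$ is $1$-Lipschitz with mean at most $\tau/2$, so we can take $t=\tau/2$.

For the second item, $g:=4\beta h\,(f-\E_\nu f)_+^2/\lambda^2$ satisfies $\nu(g\ge u)\le e^{-2u}$, and so $\E_\nu e^g\le2$. The claim follows from the variational inequality $\E_Pg\le\KL(P\|\nu)+\log\E_\nu e^g$, together with $f^2\le2(\E_\nu f)^2+2(f-\E_\nu f)_+^2$.
\end{proof}

Next, we need to measure what is known about a random rotation $X$ beyond its restriction to a subspace. A \emph{record} for $X$ is a random variable $G$ that determines a designated subspace $W$, of dimension at most $h/2$, as well as $X|_W$. (All random variables take values in standard Borel spaces.) Let $\nu_G$ be the uniform measure on the rotations that agree with $X$ on $W$. The \emph{deficiency} of the record is the number
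\[
\Delta(G):=\E\left[\KL\left(\mathrm{Law}(X\mid G)\,\|\,\nu_G\right)\right]~\ge~0~.
\]
To \emph{query} a vector $y$ determined by $G$ means to append $Xy$ to $G$ and add $y$ to $W$. A \emph{backward query} appends $X^\top y$ to $G$ and adds $X^\top y$ to $W$.

\begin{lemma}\label{lem:rules}
Suppose that $\Delta(G)<\infty$.
\begin{enumerate}
\item Appending a variable that is conditionally independent of $X$ given $G$ does not change $\Delta$.
\item Appending a discrete variable $\mu$ increases $\Delta$ by at most the conditional entropy $H(\mu\mid G)$.
\item Querying $y$ decreases $\Delta$ by the expected relative entropy of $\mathrm{Law}(Xy\mid G)$ with respect to the law of $Xy$ under $\nu_G$. A backward query does not increase $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appending $\mu$ without changing $W$ increases $\Delta$ by exactly the mutual information $I(X;\mu\mid G)$, which gives the first two items. The third is the chain rule for relative entropy, since conditioning $\nu_G$ on $Xy$ (or on $X^\top y$) gives the measure $\nu_{G'}$ of the extended record $G'$.
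\end{proof}

\subsection{Step 2: Revealing a Small Subspace Restores Randomness}

The deficiency can grow as large as $B$, which is far too much to conclude anything about a particular vector $Xy$. We now show that all of it which could be used to predict such a vector can be removed cheaply. Set
\[
\zeta:=N^{-2}~,\qquad d:=\frac{10h}{\beta N^6}~,
\]
and note that $10N\le d\le\zeta^2h/8$. A \emph{probe} from a record $G$ is a procedure with a fixed threshold $\tau\in[\zeta,1]$, which does the following:
\begin{itemize}
\item It receives an auxiliary variable $\omega$, conditionally independent of $X$ given $G$.
\item It makes at most $N$ adaptive queries, which enlarge $W$ to a subspace $S$.
\item It lists at most $\exp(\beta\tau^2h)$ pairs $(y,Z)$, where $y\perp S$ is a unit vector and $\dim Z\le d$.
\end{itemize}
All its choices are functions of $G$, $\omega$ and the answers received. The probe \emph{hits} if $\norm{\Pi_ZXy}>\tau$ for some listed pair. We call $G$ \emph{clean} if every probe hits with probability at most $\zeta$, where the probability is over $X$, $G$ and $\omega$ together. Finally, to keep track of dimensions, define
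\[
\size(G):=\operatorname{ess\,sup}\,(\dim W)+\frac{4N^7}{\beta h}\,\Delta(G)~.
\]

\begin{lemma}\label{lem:clean}
Any record $G$ with $\size(G)\le d/2$ can be extended to a clean record $(G,D)$ of no larger size, where $D$ is a function of $G$, $X$ and fresh randomness. If in addition $\Delta(G)=0$, then $G$ is itself clean.
\end{lemma}

\begin{proof}
Suppose some probe hits with probability $p>\zeta$. Sample $\omega$ from its conditional law given $G$ using fresh randomness, run the probe, and append $\omega$ and the answers to the record. By Lemma~\ref{lem:rules}, this does not increase $\Delta$. Next, append the index $J$ of the first pair that hits, with $J=0$ if there is none. This increases $\Delta$ by at most
\[
H(J)\le\log2+p\beta\tau^2h~.
\]
Finally, if $J\ne0$, query the vector $y$ of the $J$-th pair $(y,Z)$. Given the record before this query, $Xy$ is certain to lie in the set $\{v:\norm{\Pi_Zv}>\tau\}$. By Lemma~\ref{lem:conc}, under the uniform measure of that record, this event has probability at most $\exp(-2\beta\tau^2h)$. So on the event $J\neq0$, the relative entropy in Lemma~\ref{lem:rules} is at least $2\beta\tau^2h$. Overall, $\Delta$ has decreased by at least
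\[
p\beta\tau^2h-\log2~\ge~\beta\zeta^3h-\log2~\ge~\frac{\beta h}{2N^6}~.
\]
This lowers the second term of the size by at least $2N$, while $\dim W$ grows by at most $N+1$. We repeat as long as the record is not clean. Since $\Delta\ge0$, the process stops after finitely many repetitions, and it cannot start if $\Delta(G)=0$.
\end{proof}

We now apply this along a protocol. By fixing its coins, we may assume that it is deterministic and succeeds with probability at least $2/3$ over $U,V$. We treat the output $\hat x$ as one last oracle call.

Let $s:=\lfloor\beta h/4\rfloor$. An \emph{epoch} runs until both parties have sent at least $s$ bits in it, or until an oracle call is due. It then ends with an oracle call (at $q=0$ if none is due). Call a party \emph{quiet} in an epoch if it sends at most $s$ bits in it. Every epoch has a quiet party, although its identity may depend on the input.

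An epoch in which both parties send at least $s$ bits is not contained in a single message, so each message meets at most two such epochs. Also, the messages meeting any such epoch have total cost at least $s/n$. Every other epoch ends with a genuine oracle call. Therefore, after padding with empty epochs, we may assume that the number of epochs is a fixed integer
\begin{equation}\label{eq:epochs}
m\le1+\frac{2n}{s}\cdot\mathrm{cost}=1+O(\mathrm{cost})~.
\end{equation}
Our goal is to show that $m=\Omega(N)$, so we assume from now on that $m\le N/2$.

We construct variables $G_0,\ldots,G_m$, which are used only in the analysis and do not affect the protocol. Let $G_0$ be trivial. Given $G_t$, let $\mu$ be the string of bits sent in the next epoch, and let $q$ be the vector submitted at its end. Alice starts from the record $(G_t,\mu)$ for $U$. She queries the $\mathcal E_U$ component of $q$, makes a backward query at its $\mathcal E_V$ component, and then applies Lemma~\ref{lem:clean}. Let $D_U$ be everything she appends. Bob does the same for $V$ and obtains $D_V$. Importantly, he also starts from $(G_t,\mu)$, uses independent randomness, and does not see $D_U$. We set
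\[
G_{t+1}:=(G_t,\mu,D_U,D_V)~.
\]
Let $W_t\subseteq\reals^n$ be the direct sum of the two designated subspaces of $G_t$, one in $\mathcal E_U$ and one in $\mathcal E_V$. Then $G_t$ determines the public history and $M|_{W_t}$, and we have $\{0\}=W_0\subseteq\cdots\subseteq W_m$ and $\hat x\in W_m$.

\begin{lemma}\label{lem:invariant}
For every $t$, the matrices $U,V$ are conditionally independent given $G_t$, and $G_t$ is a clean record for each of them. The records $G_t$ and $(G_t,\mu)$ have deficiency at most $B$ and size at most $d/2$.
\end{lemma}

\begin{proof}
We use induction on $t$, starting from $\Delta(G_0)=0$. Conditional independence is preserved when we append a function of the current record, one of the two matrices, and fresh randomness. This applies to each bit of $\mu$, and then to $D_U$ and $D_V$.

For the same reason, $D_V$ is conditionally independent of $U$ given $(G_t,\mu,D_U)$. So appending it does not change the deficiency for $U$. It also preserves cleanliness, since a probe can treat $D_V$ as part of its auxiliary variable. The same holds with the parties exchanged.

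Given $G_t$, the possible values of $\mu$ form a prefix-free set, so $H(\mu\mid G_t)$ is at most the expected length of $\mu$. These expected lengths sum to at most $B$ over all epochs, and neither queries nor cleaning increase $\Delta$. This bounds the deficiency. Each oracle call adds at most two dimensions per party, so by \eqref{eq:regime} the size is always at most
\[
2m+\frac{4N^7B}{\beta h}\le N+\frac{4h}{\beta N^6}\le\frac d2~.
\]
In particular, every application of Lemma~\ref{lem:clean} was valid.
\end{proof}

\subsection{Step 3: One Epoch Makes Little Progress}

The following lemma is the heart of the proof. Note that it is invariant to the scale of $\phi$, which is why the dimension need only be polynomial in $\log(1/\varepsilon)$.

\begin{lemma}\label{lem:key}
Fix $t<m$, and let $\phi\perp W_t$ be a vector determined by $G_t$. Then with probability $1-O(1/N)$,
\[
\norm{A^{-1}\phi}^2\ge\frac\kappa8\norm\phi^2\qquad\text{and}\qquad\norm{\Pi_{W_{t+1}}A^{-1}\phi}^2\le100\norm\phi^2~.
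\]
\end{lemma}

\begin{proof}
Write $G=G_t$, $W=W_t$ and $W'=W_{t+1}$, and let $\mu$ be the string sent in this epoch. The components $\phi_U\in\mathcal E_U$ and $\phi_V\in\mathcal E_V$ of $\phi$ are both orthogonal to $W$. Let $\xi_0$ be one of them, normalized. For $0\le j<N$, define
\[
S_0:=W~,\qquad S_{j+1}:=S_j+\Span\{\xi_j\}~,\qquad\xi_{j+1}:=\frac{\Pi_{S_{j+1}^\perp}M\xi_j}{\norm{\Pi_{S_{j+1}^\perp}M\xi_j}}~.
\]
If the vector to be normalized in defining some $\xi_j$ is zero, we use a fixed rule to pick a unit vector orthogonal to $S_j$ in the appropriate half. Thus the $\xi_j$ are orthonormal, and alternate between $\mathcal E_U$ and $\mathcal E_V$. We say that Alice \emph{owns} step $j$ if $\xi_j\in\mathcal E_U$, and that Bob owns it otherwise. We give the estimates below for a step owned by Alice, the other case being symmetric.

We will use probes for $U$ from $G$ of the following form. The auxiliary variable is $\omega=(V,\rho)$, where $\rho$ is the fresh randomness used to construct $D_V$. This is allowed by Lemma~\ref{lem:invariant}. The probe queries those $\xi_i$ with $i<j$ that lie in $\mathcal E_U$, and uses $V$ for the others. It then knows $M\xi_0,\ldots,M\xi_{j-1}$ and $\xi_0,\ldots,\xi_j$, and its subspace is $S_j\cap\mathcal E_U$.

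\medskip\noindent\emph{The vectors $\xi_j$ follow the powers of $M$.} Let the probe have threshold $\zeta$, and list the single pair $y=\xi_j$, $Z=(S_{j+1}\cap\mathcal E_V)+\Span\{\phi_V\}$. Since $G$ is clean, with probability at least $1-\zeta$,
\begin{equation}\label{eq:fresh}
\norm{\Pi_{S_{j+1}}M\xi_j}\le\zeta\qquad\text{and}\qquad|\inner{\phi,M\xi_j}|\le\zeta\norm\phi~.
\end{equation}
The first inequality implies $\norm{\xi_{j+1}-M\xi_j}\le2\zeta$. As $M$ is orthogonal, if \eqref{eq:fresh} holds for all $j<N$, then
\begin{equation}\label{eq:track}
\norm{M^j\xi_0-\xi_j}\le2j\zeta\qquad\text{and}\qquad|\inner{\phi,M^j\xi_0}|\le2j\zeta\norm\phi\qquad(1\le j\le N)~.
\end{equation}

\medskip\noindent\emph{Splitting $\xi_j$ into a predictable part and a spread part.} Let
\[
F_j:=(G,\mu,M\xi_0,\ldots,M\xi_{j-1})~,
\]
which determines $\xi_0,\ldots,\xi_j$. For $1\le j\le N$, let $Y_j$ be the span of the eigenvectors of $\E[\xi_j\xi_j^\top\mid F_{j-1}]$ whose eigenvalues exceed $\eta:=N^6/h$. This matrix has trace $1$, so $\dim Y_j\le1/\eta\le d/2$. Also, $Y_j$ lies in the same half as $\xi_j$, and is orthogonal to $S_j$.

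Fix a step $1\le j<N$ owned by Alice, and define
\[
y_j:=\Pi_{Y_j}\xi_j~,\qquad z_j:=\xi_j-y_j~,\qquad Z_j:=Y_{j+1}+(W'\cap\mathcal E_V)~,
\]
so that $\dim Z_j\le d$. Observe that $F_j=(F_{j-1},V\xi_{j-1})$, and that $W'\cap\mathcal E_V$ is a function of $(G,\mu,V,\rho)$, because Bob did not see $D_U$. Consequently,
\begin{equation}\label{eq:function}
y_j,\ z_j\text{ and }Z_j\text{ are functions of }(F_{j-1},V,\rho)~.
\end{equation}

\medskip\noindent\emph{The spread part is lost.} The variable $F_{j-1}$ is obtained from $(G,\mu)$ by queries to one matrix at a time. Hence $U$ and $(V,\rho)$ are conditionally independent given $F_{j-1}$. Moreover, by Lemma~\ref{lem:rules}, $F_{j-1}$ is a record for $U$ with subspace $S_j\cap\mathcal E_U$ and deficiency at most $B$. Condition on $F_{j-1}$, and for a fixed rotation $X$ let
\[
f(X):=\left(\E\left[\norm{\Pi_{Z_j}Xz_j}^2\mid F_{j-1}\right]\right)^{1/2}~.
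\]
By construction $\E[z_jz_j^\top\mid F_{j-1}]\preceq\eta I$, so the triangle inequality gives
\[
|f(X)-f(X')|^2\le\E\left[\norm{(X-X')z_j}^2\mid F_{j-1}\right]\le\eta\norm{X-X'}_F^2~.
\]
Since $z_j\perp S_j$ and $\norm{z_j}\le1$, the first item of Lemma~\ref{lem:conc} shows that $f^2$ has mean at most $2d/h$ under $\nu_{F_{j-1}}$. By \eqref{eq:function}, the pair $(z_j,Z_j)$ is conditionally independent of $U$. We can therefore apply the second item of Lemma~\ref{lem:conc} to the conditional law of $U$, and average over $F_{j-1}$, to get
\[
\E\norm{\Pi_{Z_j}Uz_j}^2=\E f(U)^2\le\frac{4d}{h}+\frac{\eta(B+1)}{\beta h}=O(N^{-6})~.
\]
By Markov's inequality, with probability $1-O(N^{-2})$,
\begin{equation}\label{eq:spread}
\norm{\Pi_{Z_j}Uz_j}\le\zeta~.
\end{equation}

\medskip\noindent\emph{A quiet party loses half of the predictable part.} By \eqref{eq:function}, the only thing our probe lacks in order to compute $(y_j,Z_j)$ is $\mu$. Given $G$ and $V$, this string is determined by the bits Alice contributes to it. So there are at most $2^{s+1}\le\exp(\beta h/4)$ candidates for $\mu$ in which Alice is quiet. Let the probe have threshold $1/2$, and list the pair $(y_j/\norm{y_j},Z_j)$ for each candidate. It omits any pair that is undefined or not admissible, which for the true $\mu$ happens (almost surely) only if $y_j=0$. Since $G$ is clean, with probability at least $1-\zeta$,
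\begin{equation}\label{eq:half}
\norm{\Pi_{Z_j}Uy_j}\le\gamma_j\norm{y_j}~,\qquad\text{where}\quad\gamma_j:=\begin{cases}1/2&\text{if the owner of step $j$ is quiet,}\\1&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\emph{Summing the series.} With probability $1-O(1/N)$, the estimates (\ref{eq:fresh}), (\ref{eq:spread}) and (\ref{eq:half}) hold at all steps, for both choices of $\xi_0$. Assume this event, and let $a_j:=\norm{\Pi_{Y_j}\xi_j}$. For $1\le j<N$,
\[
\max\left\{a_{j+1},\norm{\Pi_{W'}\xi_{j+1}}\right\}\le\norm{\Pi_{Z_j}\xi_{j+1}}\le\norm{\Pi_{Z_j}M\xi_j}+2\zeta\le\gamma_ja_j+3\zeta~.
\]
The owners alternate and at least one of them is quiet, so a product of $i$ consecutive factors $\gamma_j$ is at most $2^{-\lfloor i/2\rfloor}$. Unrolling the recursion from $a_1\le1$ gives
\[
\norm{\Pi_{W'}\xi_j}\le2^{1-j/2}+12\zeta\qquad(0\le j\le N)~,
\]
where the cases $j=0,1$ are trivial.

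Now $\sum_j\theta^j\le\kappa$ and $\sum_jj\theta^j\le\kappa^2$. By \eqref{eq:regime} and $\theta\le e^{-2/\kappa}$, both $\zeta\kappa^2$ and $\kappa\theta^N$ tend to $0$ as $\kappa\to\infty$. Using $A^{-1}=\sum_j\theta^jM^j$ and \eqref{eq:track}, we get for large $\kappa$ that
\[
\norm{\Pi_{W'}A^{-1}\xi_0}\le\sum_{j=0}^N\theta^j\left(2^{1-j/2}+12\zeta+2j\zeta\right)+\kappa\theta^N\le7~.
\]
Since $\norm{\phi_U}+\norm{\phi_V}\le\sqrt2\norm\phi$, the second inequality of the lemma follows. Similarly, \eqref{eq:track} gives $|\inner{\phi,M^j\phi}|\le3j\zeta\norm\phi^2$ for $1\le j\le N$. Using the orthogonality of $M$ and $1-\theta^2\le4/\kappa$,
\[
\norm{A^{-1}\phi}^2=\frac{\norm\phi^2+2\sum_{j\ge1}\theta^j\inner{\phi,M^j\phi}}{1-\theta^2}\ge\frac\kappa4\left(1-6\zeta\kappa^2-2\kappa\theta^N\right)\norm\phi^2\ge\frac\kappa8\norm\phi^2~.\qedhere
\]
\end{proof}

\subsection{Step 4: The Lower Bound at High Accuracy}

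Let $x^\star:=A^{-1}b$. We track the distance from $x^\star$ to $W_t$.

Fix $t<m$. The map $\Pi_{W_t}A=I-\theta\,\Pi_{W_t}M$ is invertible on $W_t$, because $\theta<1$. So there is a unique $w\in W_t$ (the Galerkin approximation) whose residual $\phi:=b-Aw$ is orthogonal to $W_t$. Both $w$ and $\phi$ are determined by $G_t$, since $M|_{W_t}$ is. We have $x^\star-w=A^{-1}\phi$ and $w\in W_t\subseteq W_{t+1}$. Hence, on the event of Lemma~\ref{lem:key},
\begin{align*}
\dist(x^\star,W_{t+1})^2&=\norm{A^{-1}\phi}^2-\norm{\Pi_{W_{t+1}}A^{-1}\phi}^2\\
&\ge\left(1-\frac{800}\kappa\right)\norm{x^\star-w}^2~\ge~\left(1-\frac{800}\kappa\right)\dist(x^\star,W_t)^2~.
\end{align*}

Suppose that $m\le c_0N$ for a small enough constant $c_0$. Then this inequality holds for all $t<m$ with probability at least $1/2$. The protocol succeeds with probability at least $2/3$, so there is an outcome in which both happen. For this outcome, $\hat x\in W_m$ gives
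\[
\dist(x^\star,W_m)^2\le\norm{A^{-1}}^2\,\norm{A\hat x-b}^2\le\kappa^2\varepsilon^2\le\varepsilon~.
\]
On the other hand, $\dist(x^\star,W_0)=\norm{x^\star}\ge1/2$. It follows that
\[
\frac14\left(1-\frac{800}{\kappa}\right)^m\le\varepsilon~,
\]
which forces $m=\Omega(\kappa\log(1/\varepsilon))$. The same conclusion is immediate if $m>c_0N$. By \eqref{eq:epochs}, the cost is $\Omega(\kappa\log(1/\varepsilon))$ whenever $\varepsilon\le\kappa^{-2}$ and \eqref{eq:regime} holds.

\subsection{Step 5: Iterative Refinement and Proof of Theorem \ref{thm:main}}

If $\varepsilon\le\kappa^{-2}$, then $N=\lceil L\rceil$, and the assumptions of the theorem imply \eqref{eq:regime} for large $\kappa$. So suppose that $\kappa^{-2}<\varepsilon\le1/2$, and let
\[
k:=\left\lceil\frac{2\log\kappa}{\log(1/\varepsilon)}\right\rceil\le\frac{4\log\kappa}{\log(1/\varepsilon)}~.
\]
Starting from $x=0$, run the given solver $5k$ times with independent coins, each time with the current residual $b-Ax$ as the right-hand side. After each run, use one oracle call to compute the new residual, and accept the correction only if the residual's norm is at most $\varepsilon$ times its previous value.

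Each run is accepted with conditional probability at least $2/3$, so the expected number of runs needed for $k$ acceptances is at most $3k/2$. By Markov's inequality, $5k$ runs suffice with probability at least $0.7$. Since $\varepsilon^k\le\kappa^{-2}$, we have built a $\kappa^{-2}$-solver.

This solver sends $O(n^2\log\kappa/L^{14})$ bits, and $L\ge\kappa\log2$. Thus for large $\kappa$, it satisfies \eqref{eq:regime} with $N=\lceil2\kappa\log\kappa\rceil$. Step 4 now shows that the cost of the original solver satisfies
\[
5k\,(\mathrm{cost}+1)=\Omega(\kappa\log\kappa)~.
\]
Therefore $\mathrm{cost}=\Omega(\kappa\log(1/\varepsilon))$, which proves \thmref{thm:main}.\qed

\section{Proof of \thmref{thm:upper}}

The parties run Nesterov's method on $f=f_1+f_2$, and send rounded gradient differences as in \citep{MGTR19,LKQR20}. Rescale so that $\norm b=1$ and $H:=A^\top A$ satisfies $\kappa^{-2}I\preceq H\preceq I$. Let $H_i:=A_i^\top A_i$, $\norm v_H^2:=v^\top Hv$, $x^\star:=A^{-1}b$, $\alpha:=1/(2\kappa)$ and $r_0:=\varepsilon/(2\sqrt\kappa)$.

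We use the randomized rounding of \citep{AGL17}. Given $u\in\reals^n$, let $\ell\ge0$ be the least integer with $r:=2^\ell r_0\ge\norm u$. Round each coordinate of $u$, independently and without bias, to an adjacent multiple of $r/(4\sqrt n)$. The result $Q(u)$ satisfies
\[
\E Q(u)=u~,\qquad\E\norm{Q(u)-u}^2\le\frac{r^2}{64}\le\frac{\norm u^2+r_0^2}{16}~.
\]
The absolute values of the integer multipliers sum to at most $5n$, so $Q(u)$ can be sent in unary with $O(n+\ell)$ bits.

Start from $x_0=z_0=y_{-1}=0$ and $g_{1,-1}=g_{2,-1}=0$. In iteration $k$, both parties compute $y_k:=(x_k+\alpha z_k)/(1+\alpha)$. Party $i$ sends $Q(u_{i,k})$, where $u_{i,k}:=\nabla f_i(y_k)-g_{i,k-1}$. Both then set
\begin{gather*}
g_{i,k}:=g_{i,k-1}+Q(u_{i,k})~,\qquad g_k:=g_{1,k}+g_{2,k}~,\\
x_{k+1}:=y_k-\frac{g_k}{4}~,\qquad z_{k+1}:=(1-\alpha)z_k+\alpha y_k-\frac{g_k}{4\alpha}~.
\end{gather*}
Let $e_k:=\sum_i\norm{g_{i,k}-\nabla f_i(y_k)}^2$, and let $\E_k$ denote expectation over the rounding in iteration $k$. Then $\E_kg_k=\nabla f(y_k)$ and $\E_k\norm{g_k}^2=\norm{\nabla f(y_k)}^2+\E_ke_k$. By $H\preceq I$ and convexity of the squared norm,
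\begin{align*}
\E_kf(x_{k+1})&\le f(y_k)-\tfrac14\norm{\nabla f(y_k)}^2+\tfrac1{32}\E_k\norm{g_k}^2~,\\
2\alpha^2\E_k\norm{z_{k+1}-x^\star}^2&\le2\alpha^2(1-\alpha)\norm{z_k-x^\star}^2+2\alpha^3\norm{y_k-x^\star}^2+\tfrac18\E_k\norm{g_k}^2\\
&\qquad-\inner{\nabla f(y_k),\,(1-\alpha)(y_k-x_k)+\alpha(y_k-x^\star)}~.
\end{align*}
We add these, and use $\inner{\nabla f(y),y-x}=f(y)-f(x)+\frac12\norm{y-x}_H^2$ and $2\alpha^2\norm{y-x^\star}^2\le f(y)$. For $\Phi_k:=f(x_k)+2\alpha^2\norm{z_k-x^\star}^2$, this gives
\[
\E_k\Phi_{k+1}\le(1-\alpha)\Phi_k-\tfrac14\norm{y_k-x_k}_H^2-\tfrac3{32}\E_k\norm{g_k}^2+\tfrac14\E_ke_k~.
\]
To bound the rounding error, write
\[
u_{i,k}=H_i(y_k-x_k)-\tfrac14H_ig_{k-1}+\left(\nabla f_i(y_{k-1})-g_{i,k-1}\right)~.
\]
Since $\sum_i\norm{H_iv}^2\le\norm v_H^2\le\norm v^2$, we have
\begin{equation}\label{eq:diff}
16\,\E_ke_k-2r_0^2~\le~\sum_i\norm{u_{i,k}}^2~\le~3\left(\norm{y_k-x_k}_H^2+\tfrac1{16}\norm{g_{k-1}}^2+e_{k-1}\right)~.
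\end{equation}
Hence $\Psi_k:=\Phi_k+\frac3{32}\norm{g_{k-1}}^2+\frac14e_{k-1}$ satisfies $\E_k\Psi_{k+1}\le(1-\alpha)\Psi_k+r_0^2/16$. As $\Psi_0\le2$,
\[
\E f(x_k)\le\E\Psi_k\le2e^{-\alpha k}+\frac{\varepsilon^2}{32}~.
\]
After $k=O(\kappa\log(1/\varepsilon))$ iterations this is at most $\varepsilon^2/16$, and then $x_k$ violates \eqref{eq:goal} with probability at most $1/8$.

It remains to count bits. We have $\norm{y_k-x_k}_H^2\le\alpha^2\norm{z_k-x_k}_H^2=O(\Phi_k)$, so \eqref{eq:diff} gives $\E\norm{u_{i,k}}^2=O(1)$. Thus $\E\ell=O(\log(\kappa/\varepsilon))=O(n)$, and each message has expected length $O(n)$. Stopping the protocol when it exceeds eight times the resulting bound on its expected total length adds at most $1/8$ to the failure probability.\qed

\end{document}
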